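# Local Stabilization of Congested Aw–Rascle–Zhang Traffic Against Unknown Routing Apps: Critical Gain and an Arithmetic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which routing apps a downstream ramp meter can overcome on a congested freeway. Traffic obeys the quasilinear Aw–Rascle–Zhang (ARZ) model with Greenshields' speed law, and the goal is local exponential stability of a constant equilibrium in the Lipschitz norm. The app sets the inflow from the history of an integral congestion index that responds to the meter at first order. The app is unknown and may be nonlinear, delayed and time-varying, but it is Lipschitz, has fading memory and preserves the equilibrium. We first find the critical gain of the app. A single regulator tolerates all smaller gains, and no causal regulator tolerates a larger one. We then take the index to be the instantaneous travel time, and show that the outcome is decided by the ratio $k$ of the upstream wave speed to the vehicle speed. If $2k$ is an integer, one regulator stabilizes the road against every such app. Otherwise, one linear, greedy app with a short latency defeats every metering strategy, even if the app is known and shocks are allowed. Finally, we compute the exact rate at which the critical gain diverges as $2k$ approaches a positive integer.

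## I. Introduction

Navigation apps close a feedback loop around a road. They report its congestion, drivers respond, and the response changes the congestion. Network models show that this loop can oscillate, and suggest changing the app's reaction rate or the information it displays [1], [2]. A road operator can usually do neither. The operator controls a ramp meter and does not know the app's algorithm.

For the ARZ model [3], [4], Yu and Krstic [5] designed ramp metering by backstepping. Chen, Yu and Krstic [6] added an app as a nonlocal inflow condition and stabilized the linearized model in $H^1$, which keeps the state within pointwise physical limits. Their app is linear and known. It also acts on only one Riemann invariant, a heuristic choice that retains the strict-feedback form and excludes routing on travel time. They leave unknown and adversarial apps as open problems.

Several theories apply to parts of this question. Known linear hyperbolic systems without strict-feedback form can be stabilized under spectral conditions [7], [8]. Adaptive designs identify unknown coefficients or kernels in plants of a prescribed structure [9], [10]. Linear designs extend locally to some quasilinear plants [11], although this step is delicate and depends on the norm [12]. These results do not decide whether a meter can overcome travel-time routing.

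We answer this question for the quasilinear model of [6] near a congested equilibrium. We consider Lipschitz apps with fading memory that preserve the equilibrium. *Local exponential stabilization is possible against every such travel-time app if and only if the equilibrium speed is*

$$v^*=\frac{2\gamma}{2\gamma+2+n}\,v_f,\qquad n=1,2,\dots\tag{1}$$

Here $v_f$ is the free-flow speed and $\gamma$ the pressure exponent. At these speeds a single regulator works for all the apps. At any other congested speed, a single app defeats all regulators. We also characterize the critical gain of an unknown app at every congested equilibrium, and find its asymptotics near the speeds (1).

Our tools have classical sources. The limits imposed by unstable zeros come from $H^\infty$ interpolation [13]–[15]. The principle that nonlinear control cannot improve on a small-gain margin against unstructured time-varying uncertainty goes back to work such as [16], [17]. Switching through a list of controllers until one is no longer contradicted by the data comes from [18], [19]. Transfer functions of the linearized ARZ model appear in [20], and arithmetic conditions on delays are known for the wave equation [21]. The contributions here are the criterion (1), the asymptotics, and the proof that the critical gain is exact for the quasilinear road.

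## II. Modeling

### A. Aw–Rascle–Zhang model with routing

On $0<x<L$, the density $\rho$, velocity $\bar v$ and flow $q=\rho\bar v$ satisfy

$$\rho_t+q_x=0,\qquad (\rho w)_t+(qw)_x=-\rho w/\tau,\tag{2}$$

where $w=\bar v-V(\rho)$, $V=v_f-p$ and $p(\rho)=v_f(\rho/\rho_m)^\gamma$. Fix an equilibrium $v^*=V(\rho^*)$, $q^*=\rho^*v^*$, in the congested range $0<v^*<\gamma v_f/(\gamma+1)$. Put

$$\lambda=v^*,\quad \mu=\gamma p(\rho^*)-v^*>0,\quad k=\frac\mu\lambda,\quad D=\frac L\mu,$$

$$\kappa=e^{-L/(\lambda\tau)},\quad \theta=\frac1{1+k},\quad \sigma=\frac{(1+k)\tau}{k}.$$

Condition (1) says that $2k=n$.

The app's action $d$ and the meter's action $u$ enter through

$$q(0,t)=q^*+\frac{\mu}{p'(\rho^*)}\,d(t),\qquad q(L,t)=\rho(L,t)\,(v^*+u(t)).\tag{3}$$

Any metered outflow can be written in this way. With $v=\bar v-v^*$ and $\bar\mu=\mu+\gamma w-(\gamma+1)v$, Lipschitz solutions near equilibrium satisfy

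$$\begin{gathered}w_t+(\lambda+v)w_x=-w/\tau,\qquad v_t-\bar\mu v_x=-w/\tau,\\ w(0,t)=\Phi(v(0,t),d(t)),\qquad v(L,t)=u(t),\end{gathered}\tag{4}$$

where $\Phi$ is smooth and $\Phi(v,d)=k(d-v)+O(v^2+d^2)$.

Write $z=(w,v)$. Its norms in $L^\infty(0,L)$ and $W^{1,\infty}(0,L)$ are $|z|_\infty$ and $\|z\|$. For signals, set $\|f\|_{r,\nu,t}=\|e^{\nu\cdot}f\|_{L^r(0,t)}$. Hats denote Laplace transforms, and Hardy spaces refer to the right half-plane. The constant $C$ may change from line to line.

The app reads a congestion index

$$J(t)=\int_0^L\eta(x,w,v)\,dx,\qquad \eta\in C^2,\quad \eta(x,0,0)=0.$$

Let $a=\eta_w(\cdot,0,0)$ and $b=\eta_v(\cdot,0,0)$. The index in [6] has $b=0$. Our main example is the excess *instantaneous travel time*

$$J(t)=\int_0^L\frac{dx}{\bar v(x,t)}-\frac L{v^*},\qquad a=0,\quad b=-\lambda^{-2}.\tag{5}$$

An *app* is a causal map $d=\mathcal R[J]$ between locally Lipschitz signals. For $A>0$ and $K\ge1$, it belongs to $\mathcal A(A,K)$ if, for all inputs, all $t\ge0$ and all $\nu\in[0,1/K]$,

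$$\|d\|_{2,\nu,t}\le A\|J\|_{2,\nu,t}+K|J(0)|,\tag{R1}$$

$$\|d\|_{\infty,\nu,t}\le K\|J\|_{\infty,\nu,t},\qquad \|\dot d\|_{\infty,\nu,t}\le K\big(\|J\|_{\infty,\nu,t}+\|\dot J\|_{\infty,\nu,t}\big),\tag{R2}$$

$$\|\mathcal R[J_1]-\mathcal R[J_2]\|_{\infty,0,t}\le K\|J_1-J_2\|_{\infty,0,t}.\tag{R3}$$

The number $A$ bounds the gain, while $K$ quantifies regularity and fading memory. For example, let $F$ be Lipschitz with $F(0)=0$, and let $h\ge0$. Then $d(t)=F(J((t-h)^+))$ lies in $\mathcal A(A,K)$ for any $A>\operatorname{Lip}F$ and large $K$.

A *regulator* is any rule, independent of the app, that determines $u(t)$ from the state on $[0,t]$. A Lipschitz datum $z_0$ is *compatible* if it satisfies the inflow condition at $t=0$.

**Definition.** A regulator *tolerates the gain* $A$ if for every $K$ there are $M,\nu,\varepsilon_0>0$ with the following property. For every app in $\mathcal A(A,K)$ and every compatible datum with $\|z_0\|\le\varepsilon_0$, the closed loop has a Lipschitz solution, and every such solution extends to $[0,\infty)$ and satisfies

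$$\|z(t)\|\le Me^{-\nu t}\|z_0\|.\tag{6}$$

For small data, (6) enforces the pointwise constraints $0<\rho<\rho_m$ and $0<\bar v<v_f$ at all times.

### B. Linear ARZ

We regard (4) as the forced linear system

$$\begin{gathered}w_t+\lambda w_x=-w/\tau+f_1,\qquad v_t-\mu v_x=-w/\tau+f_2,\\ w(0,t)=k(d-v(0,t))+f_3,\qquad v(L,t)=u,\\ J=\int_0^L(aw+bv)\,dx+f_4.\end{gathered}\tag{7}$$

Near equilibrium, (3) gives $|d|\le C|z|_\infty$. Hence $|f(t)|_\infty\le C\|z(t)\|^2$.

For $f=0$ and $z_0=0$, substitution verifies that

$$\begin{aligned}\hat w&=k(\sigma s+1)\,Ye^{-(s+1/\tau)x/\lambda},\\ \hat v&=(\hat u+\kappa e^{-kDs}Y)\,e^{-s(L-x)/\mu}-Ye^{-(s+1/\tau)x/\lambda},\end{aligned}\tag{8}$$

where

$$Y=\frac{\hat d-e^{-sD}\hat u}{\Delta(s)},\qquad \Delta(s)=\sigma s+\kappa e^{-(1+k)Ds}.$$

This defines the transfer functions in $\hat J=G_d\hat d+G_u\hat u$.

**Lemma 1.** *There is $\nu_1\in(0,1/\tau)$ such that the following hold for (7) with bounded data and $0\le\nu\le\nu_1$.*

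*(i) $e^{\nu t}|z(t)|_\infty\le C\big(|z_0|_\infty+\big\||d|+|u|+|f|_\infty\big\|_{\infty,\nu,t}\big)$.*

*(ii) $G_d=\hat g_d$ and $G_u=\hat g_u$, where $e^{\nu_1t}g_d$ and $e^{\nu_1t}g_u$ belong to $L^1\cap L^2$. Moreover,*

$$J=J_0+g_d*d+g_u*u+J_f.\tag{9}$$

*The free response $J_0$ is linear in $z_0$, and*

$$|J_0(t)|\le Ce^{-\nu_1t}|z_0|_\infty,\qquad \|J_f\|_{\infty,\nu,t}\le C\big\||f|_\infty\big\|_{\infty,\nu,t}.$$

*(iii) There are data $(w^m,0)$, with $w^m\in C_c^\infty(0,L)$, whose free responses satisfy $\hat J_0^m(s)\to G_d(s)$ for $\operatorname{Re}s\ge0$ and $J_0^m\to g_d$ weak-star in $L^\infty$.*

*Proof.* Integration along the characteristics shows that $y=w(0,\cdot)$ satisfies

$$y=g_0*y+r,\qquad g_0(t)=\sigma^{-1}e^{-t/\sigma}\mathbf 1_{[0,(1+k)D]}(t).$$

Here $r(t)$ is bounded in terms of $d,u,f$ on $[t-(1+k)D,t]$, and of $z_0$ when $t\le(1+k)D$. Since $\int g_0=1-\kappa<1$, we can choose $0<2\nu_1<1/\sigma$ with $\int e^{2\nu_1t}g_0<1$. The convolution is then a contraction in each of the weighted supremum norms. This bounds $y$, and the characteristic formulas give (i).

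We have $\Delta=(\sigma s+1)(1-\hat g_0)$, so $|\Delta|\ge c(1+|s|)$ on $\operatorname{Re}s\ge-2\nu_1$. Integrate (8) by parts against $a,b\in C^1$. This shows that $G_d$ and $G_u$ are holomorphic and $O((1+|s|)^{-1})$ on that half-plane. The Paley–Wiener theorem, superposition and (i) give (ii).

For (iii), take $w^m\ge0$ supported in $(0,1/m)$ with integral $k\lambda$. Then

$$\hat w(x)=e^{-(s+1/\tau)x/\lambda}\Big(\hat w(0)+\frac1\lambda\int_0^xe^{(s+1/\tau)\xi/\lambda}w^m(\xi)\,d\xi\Big).$$

The integral term tends boundedly to $k$ for $x>0$, which is the effect of $\hat d=1$. Thus $\hat J_0^m(s)\to G_d(s)$.

Along free solutions, $\int(|w|+|v|)\,dx$ is nonincreasing, because $\lambda|w(0,t)|=\mu|v(0,t)|$ and $v(L,t)=0$. The $J_0^m$ are therefore uniformly bounded. Decaying exponentials span a dense subspace of $L^1$, so weak-star convergence follows. ∎

### C. Local well-posedness

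We use the following standard fact ([22]; see [23, Thm. 3] for Lipschitz solutions). Suppose that $z_0,d,u$ agree at the corners and have $W^{1,\infty}$ norms at most a sufficiently small $\Lambda$. Then (4) has a unique Lipschitz solution for $0\le t\le1$, and $\|z(t)\|\le C\Lambda$.

Integration along characteristics gives two complements. Outside boundary layers of width $Ct$, the solution does not depend on $d,u$, so $|z|+|z_x|\le C\|z_0\|$ there. Also, two solutions with the same $z_0,u$ differ by at most $C\sup|d_1-d_2|$.

We also need a scalar estimate. Let $\varphi$ be a Lipschitz solution of $\varphi_t+c\varphi_x=F$ with inflow trace $\varphi_{\rm in}$. Suppose $c$ is Lipschitz, $0<c_0\le|c|\le1/c_0$ and $|c_x|\le1$. With $t_*=L/c_0$,

$$|\varphi_x(t)|_\infty\le C\Big(\mathbf 1_{t\le t_*}|\varphi_x(0)|_\infty+\operatorname*{ess\,sup}_{[(t-t_*)^+,t]}\big(|\dot\varphi_{\rm in}|+\|F\|\big)\Big).\tag{10}$$

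Indeed, the backward characteristics from $(x,t)$ and $(x',t)$ leave the domain within time $t_*$. Their distance, and the difference of their exit times, are at most $C|x-x'|$.

## III. Feedback design

Define the *critical gain* $A^*\in(0,\infty]$ by the convex problem

$$\frac1{A^*}=\Gamma:=\inf_{Q\in C_c^\infty((0,\infty);\mathbb R)}\|G_d+G_u\hat Q\|_{H^\infty}.\tag{11}$$

Choose $0<A_1<A_2<\cdots$ tending to $A^*$, and kernels $Q_l$ as in (11) with

$$A_l\|G_d+G_u\hat Q_l\|_{H^\infty}<1.\tag{12}$$

The regulator keeps track of the smallest of these gain bounds that the observations allow. Let $l(t)$ be the least $l$ such that

$$\|d\|_{2,\nu,r}\le A_l\|J\|_{2,\nu,r}+l\,|J(0)|\quad\text{for all }r\le t,\ \nu\in[0,1/l].\tag{13}$$

If there is none, put $l(t)=\infty$ and $Q_\infty=0$. The control is

$$u(t)=v_0(L)e^{-t/\tau}+\int_0^tQ_{l(r)}(t-r)\,d(r)\,dr.\tag{14}$$

The first term gives compatibility at the outlet, as do the dynamic extensions in [6], [11]. The law uses the road parameters and measurements of the inflow, the index and the outlet state. It uses no prior information about the app.

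**Theorem 2 (critical gain).** *Consider the quasilinear system (2), (3) at a congested equilibrium, with any index for which $G_u\not\equiv0$.*

*(a) The regulator (14) tolerates every gain $A<A^*$, and the closed-loop solution is unique.*

*(b) No regulator tolerates a gain $A>A^*$.*

For travel time, consider the greedy app that diverts traffic in proportion to the reported delay:

$$d(t)=-\beta J((t-h)^+),\qquad \beta>0,\quad h\ge0.\tag{15}$$

Call it *unstabilizable* if there are $w_*\in C_c^\infty(0,L)$ and $c>0$ such that the following holds for all small $\epsilon>0$. Every global weak solution of (2) with datum $(\epsilon w_*,0)$ and inflow given by (3), (15) satisfies

$$\operatorname*{ess\,sup}_{x,t}|z(x,t)|\ge c\sqrt\epsilon.\tag{16}$$

No condition is imposed at the outlet. Thus (16) rules out (6) for every control, including one designed for this particular app.

**Theorem 3 (dichotomy).** *Let $J$ be the travel time (5), at a congested equilibrium.*

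*(a) If $2k$ is an integer, then $A^*=\infty$. The single regulator (14) tolerates every gain.*

*(b) If $2k$ is not an integer, then $A^*<\infty$, and there are unstabilizable apps (15) with arbitrarily small $h>0$.*

*(c) For a dense set of congested speeds $v^*$, there is an unstabilizable app (15) with $h=0$.*

**Theorem 4 (divergence of the critical gain).** *Let $J$ be the travel time. Fix the road parameters and an integer $n\ge1$. Vary $v^*$ so that $\delta=2k-n\to0$, $\delta\ne0$. Then*

$$\frac{L}{\lambda^2}A^*\sim\begin{cases}\dfrac{(n+1)(1+\kappa)}{\kappa|\delta|},&\delta<0,\\[2ex]\dfrac{(n+1)(1-\kappa)}{\kappa\delta},&\delta>0,\ n\text{ odd},\\[2ex]\dfrac{2\pi^2(n+2)\tau}{(1+\kappa)D\delta^2},&\delta>0,\ n\text{ even}.\end{cases}$$

*Moreover, there is an unstabilizable app (15) with $\beta=(1+o(1))A^*$.*

Near the speeds (1), the simple greedy app is therefore asymptotically the worst adversary, and knowing it does not help.

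## IV. Closed-loop stability in $W^{1,\infty}$

We prove Theorem 2(a) through two lemmas. Fix $A<A^*$, $K\ge1$ and an app in $\mathcal A(A,K)$. The constants below are uniform over this class.

Choose an integer $\bar l\ge K$ with $A_{\bar l}\ge A$. By (R1), the nondecreasing function $l(t)$ never exceeds $\bar l$. Put $g_l=g_d+g_u*Q_l$. By (12) and Lemma 1(ii), we can fix $0<\nu\le\min\{1/\bar l,\nu_1/2\}$ such that

$$A_lB_l<1\quad(l\le\bar l),\qquad B_l:=\sup_\omega|\hat g_l(i\omega-\nu)|.\tag{17}$$

Set $X(t)=\sup_{r\le t}e^{\nu r}\|z(r)\|$.

**Lemma 5.** *There is $C_0\ge1$ such that every closed-loop solution on $[0,t]$ with $X(t)$ sufficiently small satisfies*

$$X(t)\le C_0\big(\|z_0\|+X(t)^2\big).$$

*Neither $C_0$ nor the smallness threshold depends on $t$.*

*Proof.* Write $Z=\|z_0\|+X(t)^2$ and $d_l=d\,\mathbf 1_{\{l(\cdot)=l\}}$. By (9) and (14),

$$J=e+\sum_{l\le\bar l}g_l*d_l,\qquad e=J_0+J_f+v_0(L)\,g_u*e^{-\cdot/\tau}.\tag{18}$$

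Since $|f(r)|_\infty\le Ce^{-2\nu r}X(t)^2$, Lemma 1 gives $\|e\|_{\infty,2\nu,t}\le CZ$. Hence $\|e\|_{2,\nu,t}\le CZ$.

*Energy of the routing signal.* Suppose the value $l$ is taken on $[0,t]$, and let $r$ be the right endpoint of the interval on which it is taken. The inequality (13) holds at $r$ by continuity. By (18) and Plancherel's theorem,

$$\|d\|_{2,\nu,r}\le A_lB_l\|d\|_{2,\nu,r}+C\sum_{m<l}\|d_m\|_{2,\nu,t}+CZ.$$

We absorb the first term using (17). Induction over $l\le\bar l$ then gives $\|d\|_{2,\nu,t}\le CZ$.

*Pointwise bounds.* Write $F\preceq Z$ to mean $\|F\|_{\infty,\nu,t}\le CZ$. The Cauchy–Schwarz inequality in (14) and (18) gives $J,u,\dot u\preceq Z$. Then $d\preceq Z$ by (R2), and $|z|_\infty\preceq Z$ by Lemma 1(i).

Differentiating the index gives

$$\dot J=\int_0^L\big[-\lambda aw_x+\mu bv_x-(a+b)w/\tau\big]dx+O(\|z\|^2).$$

Integration by parts yields $\dot J\preceq Z$. Hence $\dot d\preceq Z$ by (R2).

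*Spatial derivatives.* Put $W=\int_x^Lw\,d\xi$ and $\varphi=v+W/(\tau(\lambda+\mu))$. Then $\varphi(L,t)=u(t)$, and

$$\tau(\lambda+\mu)(\varphi_t-\bar\mu\varphi_x)=(\bar\mu-\mu)w-\lambda w(L,t)-\frac W\tau+\int_x^Lf_1\,d\xi.$$

The $W^{1,\infty}(0,L)$ norm of the right side is at most $C(|z|_\infty+\|z\|^2)$. By (10), $|\varphi_x|_\infty\preceq Z$, and so $|v_x|_\infty\preceq Z$.

Now (4) gives $\partial_tv(0,\cdot)\preceq Z$, and the inflow condition gives $\partial_tw(0,\cdot)\preceq Z$. The function $e^{t/\tau}w$ solves a transport equation without source. Applying (10) to it yields $|w_x|_\infty\preceq Z$. ∎

**Lemma 6.** *There are $T,C_1>0$, independent of $t_0$, such that a closed-loop solution on $[0,t_0]$ with $X(t_0)$ sufficiently small extends uniquely to $[0,t_0+T]$, with $X(t_0+T)\le C_1X(t_0)$.*

*Proof.* Let $\xi=e^{-\nu t_0}X(t_0)$. Take $T\le1$ so small that $Q_1,\dots,Q_{\bar l}$ vanish on $[0,T]$. The past then determines $u$ on $[t_0,t_0+T]$, and $|u|+|\dot u|\le C\xi$ there.

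Consider the extensions of $d$ to this interval with Lipschitz constant at most $B\xi$, where $B\ge1$. They form a complete metric space in the supremum norm. For each one, Section II-C gives a solution with $\|z\|\le CB\xi$. Outside layers of width $CT$, it satisfies $|z|+|z_x|\le C\xi$. Therefore

$$|J|+|\dot J|\le C(1+BT)\xi.$$

By (R2), the Lipschitz constant of $\mathcal R[J]$ on the new interval is at most $CK(1+BT)\xi$. With $B=2CK$ and $T\le1/B$, the map $d\mapsto\mathcal R[J]$ preserves our space.

Two of these solutions differ only in the layers, so $|J_1-J_2|\le CT\sup|d_1-d_2|$. By (R3), the map is a contraction for small $T$. Its fixed point is the required extension. The same difference estimate, on a possibly shorter interval, applies to any two Lipschitz solutions and gives uniqueness. ∎

*Proof of Theorem 2(a).* Suppose $X(t_0)\le2C_0\|z_0\|$, which holds at $t_0=0$. For small $\|z_0\|$, Lemma 6 extends the solution with $X(t_0+T)\le2C_0C_1\|z_0\|\le1/(2C_0)$. Lemma 5 improves this to $X(t_0+T)\le2C_0\|z_0\|$. Iteration gives global existence and (6) with $M=2C_0$. ∎

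## V. Optimality of the critical gain

We first express (11) in terms of the inner factor and the imaginary zeros of $G_u$. The Hardy space facts we use are in [24].

Since $G_u\not\equiv0$ is holomorphic across the imaginary axis, $G_u=\Theta\,\Omega$. Here $\Omega$ is outer, and $\Theta$ is a Blaschke product times $e^{-t_1s}$ for some $t_1\ge0$. Let

$$\mathcal N=\{\phi\in L^2(0,\infty):\hat\phi\perp\Theta H^2\}.$$

This is the closed span of $L^2(0,t_1)$ and the functions $t^me^{-st}$, where $s$ is a zero of $G_u$ of order greater than $m$ with $\operatorname{Re}s>0$. It is invariant under left shifts and complex conjugation. For $\phi\in\mathcal N$ and $t\ge0$,

$$\int_0^\infty\phi(t+r)g_u(r)\,dr=0.\tag{19}$$

To each $\phi$ we associate $\psi(t)=\int_0^\infty\phi(t+r)g_d(r)\,dr$. Sarason's theorem [13] states that the distance from $G_d$ to $\Theta H^\infty$ equals the norm of multiplication by $G_d$ compressed to $H^2\ominus\Theta H^2$. Taking adjoints,

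$$\Gamma_1:=\inf_{H\in H^\infty}\|G_d-\Theta H\|_{H^\infty}=\sup\{\|\psi\|_{L^2}:\phi\in\mathcal N,\ \|\phi\|_{L^2}\le1\}.\tag{20}$$

Also put $\Gamma_2=\sup\{|G_d(i\omega)|:G_u(i\omega)=0\}$, with $\sup\emptyset=0$.

**Lemma 7.** $\Gamma=\max\{\Gamma_1,\Gamma_2\}$.

*Proof.* The inequality $\ge$ is immediate. Allowing complex $Q$ does not change (11), by conjugation symmetry and convexity.

By the Hahn–Banach theorem in $C_0(i\mathbb R)$, there is a measure $\mathfrak m$ of total variation at most one that annihilates every $G_u\hat Q$ and has $\int G_d\,d\mathfrak m=\Gamma$. Thus $\int e^{-i\omega t}G_u\,d\mathfrak m=0$ for $t>0$. The F. and M. Riesz theorem gives $G_u\,d\mathfrak m=F\,d\omega$ with $F$ in the Hardy space $H^1$.

Hence $\mathfrak m=\mathfrak m_1+\mathfrak m_2$, where $d\mathfrak m_1=(F/G_u)\,d\omega$ and $\mathfrak m_2$ is carried by the imaginary zeros of $G_u$. The quotient $F/\Omega$ is in the Smirnov class and has integrable boundary values, so it belongs to $H^1$. For every $H\in H^\infty$ we get

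$$\int\Theta H\,d\mathfrak m_1=\int HF/\Omega\,d\omega=0.$$

Consequently $\Gamma\le\Gamma_1\|\mathfrak m_1\|+\Gamma_2\|\mathfrak m_2\|\le\max\{\Gamma_1,\Gamma_2\}$. ∎

*Proof of Theorem 2(b).* Suppose a regulator tolerates $A>A^*$. We use data $\epsilon z_*$ with $z_*\in C_c^\infty$, and apps with $d(0)=0$, so the data are compatible. By (6), $J_f$ is $O(\epsilon^2)$ and decays exponentially. Lemma 7 leaves two cases.

*Case 1: $A\Gamma_2>1$.* Choose $s=i\omega$ with $G_u(s)=0$ and $A|G_d(s)|>1$. There are $h>0$ and a real $\beta$ with $|\beta|<A$ and $\beta e^{-sh}G_d(s)=-1$. Define

$$d(t)=-\beta J(0)\chi(t)\quad(t\le h),\qquad d(t)=-\beta J(t-h)\quad(t\ge h),$$

where $\chi$ is Lipschitz, $\chi(0)=0$ and $\chi(h)=1$. This app is in $\mathcal A(A,K)$ for large $K$.

Take the Laplace transform of (9) at $s$. The control drops out, $\hat J(s)$ cancels, and we obtain

$$\hat J_0(s)+J_0(0)\int_0^he^{s(h-t)}\chi(t)\,dt=O(\epsilon^2).$$

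Since $G_d\not\equiv0$, we have $(a,b)\ne0$. We can therefore choose $z_*$ with $J_0(0)\ne0$, and then $\chi$ so that the left side is a nonzero multiple of $\epsilon$. This is a contradiction as $\epsilon\to0$.

*Case 2: $A\Gamma_1>1$.* By (20) and density, there are $A'<A$, an exponentially decaying real $\phi\in\mathcal N$, and a real $\chi\in C_c^\infty(0,\infty)$ such that

$$\|\phi\|_{L^2}=\|\chi\|_{L^2}=1,\qquad A'\int\psi\chi=1+2c,\quad c>0.$$

The function $\psi$ also decays exponentially. Let $I_m=[mS,(m+1)S]$, with $S$ so large that $\operatorname{supp}\chi\subset(0,S)$ and

$$\sum_{m\ge1}\big(\|\phi\|_{L^2(I_m)}+A'\|\psi\|_{L^2(I_m)}\big)\le c.\tag{21}$$

Put $E_m=\|J\|_{L^2(I_m)}$. For signs $\varsigma_m=\pm1$, define an app by $d=0$ on $I_0$ and

$$d(mS+t)=A'\varsigma_mE_{m-1}\chi(t),\qquad 0\le t\le S,\quad m\ge1.$$

It satisfies (R1) with gain $A'e^{2\nu S}$. For large $K$, all these apps lie in $\mathcal A(A,K)$.

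Let $\ell_\phi(z_0)=\int_0^\infty\phi J_0\,dt$. Apply (9) from time $mS$ and integrate against $\phi$. By (19), the control drops out:

$$\int_0^\infty\phi(t)J(mS+t)\,dt=\ell_\phi(z(mS))+\int_0^\infty\psi(t)d(mS+t)\,dt+O(\epsilon^2),\tag{22}$$

uniformly in $m$ and in the signs.

By causality, a solution on $[0,mS]$ remains a solution for any choice of $\varsigma_m,\varsigma_{m+1},\dots$ We may therefore choose the signs and extend the solution successively so that $\varsigma_m\ell_\phi(z(mS))\ge0$. Let $E=\sup_mE_m$, which is finite by (6). Multiplying (22) by $\varsigma_m$ and using (21) gives

$$(1+2c)E_{m-1}\le(1+c)E+C\epsilon^2\qquad(m\ge1).$$

Hence $E=O(\epsilon^2)$.

Choose $r\ge0$ with $\psi(r)\ne0$. Identity (22), with $m=0$ and $\phi(\cdot+r)$ in place of $\phi$, now gives $\epsilon\,\ell_{\phi(\cdot+r)}(z_*)=O(\epsilon^2)$. So this functional vanishes on every $z_*\in C_c^\infty$. But Lemma 1(iii) gives $\ell_{\phi(\cdot+r)}(w^m,0)\to\psi(r)\ne0$, a contradiction. ∎

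## VI. Zeros of the travel-time transfer function

For the index (5), integration of (8) gives $G_u+e^{-sD}G_d=b\mu(1-e^{-sD})/s$ and

$$G_u=\frac{b\mu\sigma N}{\Delta},\qquad N(s)=1-e^{-sD}+\theta e^{-sD}\,\frac{1-\kappa e^{-kDs}}{\tau s+1}.\tag{23}$$

In particular,

$$G_d(s)=b\mu\,\frac{e^{sD}-1}{s}\quad\text{if }N(s)=0,\ \operatorname{Re}s\ge0.\tag{24}$$

Since $sG_u(s)\to b\mu\ne0$ as $s\to+\infty$, the inner factor contains no delay: $t_1=0$.

**Lemma 8.** *If $2k=n$ is an integer, then $N$ has no zero with $\operatorname{Re}s\ge0$.*

*Proof.* Put $\xi=e^{-sD/2}$, so $|\xi|\le1$. If $\xi=\pm1$, then $N\ne0$ because $\kappa<1$. Otherwise,

$$(\tau s+1)N=(1-\xi^2)\big(\tau s+P(\xi)\big),\qquad P(\xi)=1+\theta\,\frac{\xi^2(1-\kappa\xi^n)}{1-\xi^2}.$$

It suffices to show that $\operatorname{Re}P>0$. Partial fractions give

$$P=c_+\frac{1+\xi}{1-\xi}+c_-\frac{1-\xi}{1+\xi}+\Pi(\xi),\qquad c_\pm=\frac\theta4\big(1-\kappa(\pm1)^n\big)>0,$$

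where $\Pi$ is a polynomial. The two fractions have nonnegative real part in the disc and zero real part on the circle away from $\pm1$. For $\xi=e^{i\vartheta}$, using $\theta=2/(n+2)$, we find

$$\operatorname{Re}\Pi=\frac1{n+2}\Big(n+1+\kappa\,\frac{\sin(n+1)\vartheta}{\sin\vartheta}\Big)\ge\frac{(n+1)(1-\kappa)}{n+2}>0.$$

The minimum principle extends this bound to the disc. ∎

For $j\ge1$, write

$$\alpha_j=\frac{D}{2\pi\tau j},\qquad \kappa_j=\kappa e^{-2\pi ijk}.$$

**Lemma 9.** *For large $j$, $N$ has exactly one zero $s_j=(2\pi ij+\zeta_j)/D$ with $|\zeta_j|<1$. It is simple and depends continuously on $v^*$. It satisfies*

$$\operatorname{Re}\zeta_j=-\theta\alpha_j\Big[\kappa\sin(2\pi jk)+\big(1-\tfrac\theta2\big)\big(1-\kappa^2\cos(4\pi jk)\big)\alpha_j+O(\alpha_j^2)\Big],\tag{25}$$

$$c_j:=\frac{e^{s_jD}-1}{s_j}=\theta\tau\alpha_j^2\big(1-\kappa_j+O(\alpha_j)\big).\tag{26}$$

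*Every zero of large modulus with $\operatorname{Re}s\ge0$ is some $s_j$ or $s_{-j}:=\bar s_j$. These statements are uniform on compact sets of congested speeds.*

*Proof.* In the variable $\zeta$, the equation $N=0$ reads

$$e^\zeta-1+\theta\,\frac{1-\kappa_je^{-k\zeta}}{1+i/\alpha_j+\tau\zeta/D}=0.$$

The last term is $O(\alpha_j)$ on $|\zeta|\le1$. Rouché's theorem gives a unique simple zero, which is continuous in the parameters and is $O(\alpha_j)$. Expanding the equation,

$$\zeta_j+\tfrac12\zeta_j^2+\theta(1-\kappa_j+k\kappa_j\zeta_j)(-i\alpha_j+\alpha_j^2)=O(\alpha_j^3).$$

Since $\theta k=1-\theta$, this gives

$$\zeta_j=i\theta(1-\kappa_j)\alpha_j-\theta\big(1-\tfrac\theta2\big)(1-\kappa_j^2)\alpha_j^2+O(\alpha_j^3),$$

and (25), (26) follow. Finally, a zero with $\operatorname{Re}s\ge0$ satisfies $|e^{sD}-1|\le2/|\tau s+1|$. If $|s|$ is large, $sD$ is therefore close to $2\pi i\mathbb Z$. ∎

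**Lemma 10.** *Suppose $N(s)=0$, $\operatorname{Re}s>0$ and $\beta e^{-sh}G_d(s)=-1$. Then the app (15) is unstabilizable.*

*Proof.* By Lemma 1(iii), choose $w_*\in C_c^\infty$ whose free response $J_*$ has $\hat J_*(s)\ne0$. Consider a weak solution from $(\epsilon w_*,0)$ and let $R=\operatorname{ess\,sup}|z|$. We may assume that $R$ is small. Define

$$\tilde w=\frac{\rho w}{\rho^*},\qquad \tilde v=\tilde w-p'(\rho^*)(\rho-\rho^*),$$

$$\check w=\frac{qw}{q^*},\qquad \check v=\frac{p'(\rho^*)(q-q^*)-\lambda\check w}{\mu}.$$

Both pairs equal $(w,v)+O(R^2)$. The balance laws (2) become exactly

$$\tilde w_t+\lambda\check w_x=-\tilde w/\tau,\qquad \tilde v_t-\mu\check v_x=-\tilde w/\tau,$$

and the inflow condition becomes $\check w=k(d-\check v)$ at $x=0$.

Take Laplace transforms at $s$. The transforms of $\check w,\check v$ are Lipschitz in $x$. They solve the transformed system (7) with datum $(\epsilon w_*,0)$, some outlet value, and sources of size $O(R^2+\epsilon^2)$. This boundary value problem is uniquely solvable because $\Delta(s)\ne0$. The outlet value does not affect the index, because $G_u(s)=0$. Thus

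$$\hat J(s)=\epsilon\hat J_*(s)+G_d(s)\hat d(s)+O(R^2+\epsilon^2).$$

Since $v_0=0$, we have $J(0)=0$, and so $G_d(s)\hat d(s)=-\beta e^{-sh}G_d(s)\hat J(s)=\hat J(s)$. Hence $\epsilon|\hat J_*(s)|\le C(R^2+\epsilon^2)$, which gives (16). ∎

*Proof of Theorem 3.* (a) By Lemma 8 and $t_1=0$, the factor $\Theta$ is constant and there are no imaginary zeros. Lemma 7 gives $\Gamma=0$, and Theorem 2(a) applies.

(b) If $2k\notin\mathbb Z$, there is $c>0$ such that $\sin(2\pi jk)\le-c$ for infinitely many $j$. For irrational $k$ this follows from density modulo one. If $k$ has reduced denominator $m\ge3$, take $jk\equiv-1/m\pmod1$.

By (25), $\operatorname{Re}s_j>0$ for all large such $j$. By (24), $G_d(s_j)\ne0$. Hence $\Gamma\ge|G_d(s_j)|>0$. Choose $h\in(0,2\pi/\operatorname{Im}s_j]$ such that $e^{-s_jh}G_d(s_j)$ is real and negative. Lemma 10 applies with

$$\beta=e^{h\operatorname{Re}s_j}/|G_d(s_j)|,\tag{27}$$

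and $h\to0$ as $j\to\infty$.

(c) Fix a nondegenerate compact interval of congested speeds. For large $j$, $\sin(2\pi jk)$ takes both values $\pm1$ on it. By (26) and continuity, $c_j$ is real at some speed in the interval. At that speed $0<c_j<D/2$ and $e^{s_jD}=1+c_js_j$.

Suppose $\xi=\operatorname{Re}s_j\le0$. Since $|\xi D|<1$ and $\operatorname{Im}s_j\ne0$,

$$e^{\xi D}\le1+\xi D/2\le1+c_j\xi<|1+c_js_j|=e^{\xi D},$$

which is impossible. Thus $\operatorname{Re}s_j>0$. Since $G_d(s_j)=b\mu c_j<0$, Lemma 10 applies with $h=0$. ∎

*Proof of Theorem 4.* By Lemma 8 and continuity, the zeros of $N$ in $\operatorname{Re}s\ge0$ leave every bounded set as $\delta\to0$. They are therefore among the $s_j$ with $|j|\ge j_0$, where $j_0\to\infty$.

The unit vectors $\phi_j=(2\operatorname{Re}s_j)^{1/2}e^{-s_jt}$ with $\operatorname{Re}s_j>0$ span a dense subspace of $\mathcal N$. Since $\operatorname{Re}s_j=O(1/|j|)$,

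$$\sum_{j\ne m}|\langle\phi_j,\phi_m\rangle|^2\le C\sum_{\substack{j\ne m\\|j|,|m|\ge j_0}}\frac1{|jm|\,(j-m)^2}\le\frac C{j_0}.$$

Their Gram matrix thus tends to the identity in operator norm. The map $\phi\mapsto\psi$ multiplies $\phi_j$ by $G_d(s_j)$. Lemma 7, together with (20), (24) and (26), gives

$$\Gamma\sim\sup_{\operatorname{Re}s_j\ge0}|G_d(s_j)|\sim\frac{\mu\theta\tau}{\lambda^2}\sup_{j\ge j_0,\ \operatorname{Re}s_j\ge0}\alpha_j^2|1-\kappa_j|.\tag{28}$$

Note that $\kappa_j=(-1)^{nj}\kappa e^{-i\pi j\delta}$ and $\sin(2\pi jk)=(-1)^{nj}\sin(\pi j\delta)$.

*Suppose $\delta<0$ or $n$ is odd.* Indices $j>|\delta|^{-2/3}$ contribute only $O(|\delta|^{4/3})$ to (28). For the others, $j\delta\to0$. By (25), they satisfy $\operatorname{Re}s_j\ge0$ exactly when

$$(-1)^{nj}\delta<0\quad\text{and}\quad \tau\alpha_j^2\le(1+o(1))\frac{\kappa D|\delta|}{(2-\theta)(1-\kappa^2)}.$$

The first such index is of order $|\delta|^{-1/2}$ and attains this bound asymptotically. For these indices, $|1-\kappa_j|\sim1-\kappa$ if $\delta<0$, and $|1-\kappa_j|\sim1+\kappa$ if $\delta>0$. Since $\mu D=L$ and $\theta/(2-\theta)\to1/(n+1)$, we obtain the first two formulas.

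*Suppose $\delta>0$ and $n$ is even.* By (25), $\operatorname{Re}s_j\ge0$ requires $\sin(\pi j\delta)<0$, hence $j>1/\delta$. Conversely, for fixed $c\in(0,1)$ and small $\delta$, the index $j=\lceil(1+c)/\delta\rceil$ has $\operatorname{Re}s_j>0$. Letting $\delta\to0$ and then $c\to0$ shows that the last supremum in (28) is asymptotic to $(1+\kappa)\big(D\delta/(2\pi\tau)\big)^2$. Since $\theta\to2/(n+2)$, this is the third formula.

In each case the supremum is attained asymptotically by zeros with $\operatorname{Re}s_j>0$. For these zeros $h\operatorname{Re}s_j\to0$, so (27) gives $\beta\sim A^*$. ∎

## VII. Conclusion

Near a congested equilibrium of the quasilinear ARZ model, the gain (11) separates the classes of unknown apps that a ramp meter can tolerate from those it cannot. For travel-time routing this gain is infinite exactly at the speeds (1), whatever the road length and relaxation time. At every other congested speed, a greedy app can create an unstable mode that the outlet cannot reach at first order.

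The answer depends on what the app reads. For a nonzero index of the type used in [6], $G_u=-e^{-sD}G_d$. No kernel $Q$ can then alter the initial part of $g_d$, so $A^*$ is always finite. For the number of vehicles on the road, (8) shows that $G_u$ is a nonzero multiple of $(1-\kappa e^{-(1+k)Ds})/\Delta$. This has no delay factor and no zeros in the closed right half-plane, so $A^*=\infty$ at every congested equilibrium.

The results have several limits. The stability neighborhood depends on $A$ and $K$, the measurements are exact, and the borderline gain $A=A^*$ is not decided. The unstabilizable apps have specially tuned gains and latencies, and (16) does not exclude convergence with a square-root overshoot. Finally, the criterion (1) uses the relation $V=v_f-p$ of [5], [6]. Its counterpart for other equilibrium speed laws remains open.
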